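\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\TT}{\mathscr{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\grad}{\operatorname{\mathbf{grad}}}
\newcommand{\bcurl}{\operatorname{\mathbf{curl}}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}

\title[Multigrid on Axisymmetric Domains without Convexity]{Multigrid on Axisymmetric Domains without Convexity, Uniformly over the Nonzero Fourier Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
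We study the multigrid V-cycle with vertex patch smoothers for the weighted $\bH(\dive)$, $\bH(\bcurl)$, and $H^1$ problems satisfied by the nonzero Fourier modes of a problem on a body of revolution. The discretization uses Fourier finite elements of any fixed degree on uniformly refined triangulations of a Lipschitz polygon. We prove that the contraction number is bounded away from one independently of the meshsize, the Fourier mode $k\neq0$, and the relative weight of the two terms in the bilinear form. The polygon need not be convex or simply connected. This extends a theorem of Oh, which treats the lowest order $\bH(\dive)$ problem for a fixed mode on a convex body.
\end{abstract}

\maketitle

\section{Introduction}

Rotating a polygon $\Omega$ in the half plane $\{(r,z):r>0\}$ about the $z$-axis produces a body of revolution $\breve\Omega$. Let $D$ stand for the gradient, the curl, or the divergence, and let $\lambda>0$. We are concerned with finding a square integrable $u$, with $Du$ square integrable, such that
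\begin{equation}\label{3d}
(u,v)_{L^2(\breve\Omega)}+\lambda(Du,Dv)_{L^2(\breve\Omega)}=(F,v)_{L^2(\breve\Omega)}
\end{equation}
for all $v$ of the same kind. Such problems appear in preconditioners for mixed methods and in implicit time stepping, where $\lambda$ depends on the time step. Their multigrid theory on three-dimensional meshes is well developed; see \cite{AFW:2000,Hiptmair} and, for nonconvex polyhedra, \cite{HZ}.

A Fourier expansion in the angle $\theta$ replaces (\ref{3d}) by one problem on $\Omega$ for each integer $k$. These problems are posed with the measure $r\,drdz$, which degenerates on the axis, and their differential operators contain the coefficient $k/r$. Many modes may be needed to resolve the data, so a solver should be insensitive to $k$ as well as to the meshsize. It should also tolerate the reentrant edges that are common in applications.

Most of the multigrid literature for these problems concerns $k=0$. Scalar problems are treated in \cite{GP,Li}, line relaxation in \cite{BH}, and the meridian $\bH(\bcurl)$ problem on convex bodies in \cite{CGO}. For $k\ne0$, Oh constructed a de Rham complex of Fourier finite elements \cite{O:2015} and analyzed the V-cycle for its $\bH(\dive)$ member in \cite{O:mg}; see also the project report \cite{CMO}. The main theorem of \cite{O:mg}, which is the best result for $k\neq0$ known to us, gives a contraction number independent of the meshsize when $\breve\Omega$ is convex, $\lambda=1$, the elements are of lowest order, and $k$ is fixed. On the basis of computations on an L-shaped domain, Oh suggested that convexity can be dropped, and left the $\bH(\bcurl)$ problem with $k\ne0$ for future work.

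Theorem~\ref{main} below settles both questions. For the same algorithm, on uniformly refined meshes and for $k\ne0$, it improves on \cite[Theorem 5.1]{O:mg} as follows.
\begin{enumerate}
\item The domain $\Omega$ is any Lipschitz polygon, and essential boundary conditions may be imposed on any set of coarse boundary edges that do not lie on the axis.
\item One bound $\delta<1$ holds for all $k\neq0$ and all $\lambda>0$.
\item The result covers $\bH(\bcurl)$ and $H^1$ as well as $\bH(\dive)$, with elements of any fixed degree.
\end{enumerate}

The proof in \cite{O:mg} uses duality arguments that need full elliptic regularity. The regularity-free theory for Muckenhoupt $A_2$ weights \cite{CNOS} does not apply either, since the relevant weights $r$ and $r^3$ are not in $A_2$. Our starting point is that for $k\ne0$ the energy can be localized on the scale of the distance to the axis, at a cost independent of $k$ and $\lambda$. We cut a finite element function into pieces by a partition of unity of Whitney type \cite[Chapter VI]{Stein}. Pieces within a few finest triangles of the axis are left to the smoother. On every other piece the weights are essentially constant, and a change of variables yields two unweighted planar norms with length scale $\min(r/|k|,\sqrt\lambda)$. We split these pieces over the levels in such a way that the components are almost orthogonal to all coarser spaces. This last property avoids a loss from the levels that do not resolve the length scale.

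Several ingredients come from earlier work. The representation of Fourier finite elements by planar ones is from \cite{O:2015,SBFS}, and the role of the weight $r^3$ was recognized in \cite{O:mg}. The abstract convergence argument is a version of the subspace correction theory of \cite{BPWX,Xu}. Splitting vector fields into multilevel potentials and remainders follows \cite{Hiptmair,HZ}, and the level by level lifting of a divergence is in the spirit of \cite{EW}. Beyond standard finite element facts, the only result that we use without proof is the scalar multilevel estimate of \cite{BY,Oswald}, stated as Theorem~\ref{bpx}.

The plan is as follows. Section~\ref{prelim} introduces the spaces and the weighted problems. Section~\ref{patch} constructs multilevel splittings on a vertex patch without weights, and section~\ref{local} transfers them to the weighted energy. The algorithm and the main theorem are stated in section~\ref{algorithm}, and the theorem is proved in section~\ref{analysis}. After some concluding remarks, the Appendix supplies two technical estimates.

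\section{Preliminaries}\label{prelim}

Throughout, $\Omega\subset\{r>0\}$ is a bounded connected Lipschitz polygon. It may have holes, and its boundary may meet the axis along edges, at isolated vertices, or not at all. Let $\TT_1$ be a conforming triangulation of $\Omega$, and let $\TT_l$ arise from $\TT_{l-1}$ by dividing each triangle into four at its edge midpoints. The largest diameter of a triangle in $\TT_l$ is $h_l=2^{1-l}h_1$. We write $\NN_l$ for the set of vertices of $\TT_l$, and $\zeta_{l,\nu}$ and $\omega_{l,\nu}$ for the hat function and the vertex patch of $\nu\in\NN_l$. The finest level is $L$. The set $\Gamma_D$ is a possibly empty union of closed boundary edges of $\TT_1$, none of which lies on the axis.

Fix a degree $p\ge1$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on $p$ and on $\TT_1$, including its position relative to the axis. We write $A\simeq B$ if $A\lesssim B\lesssim A$. In particular, these constants never depend on the levels, on $k$, or on $\lambda$. Every triangle of $\TT_l$ is a translate of $\pm2^{1-l}K$ for some $K\in\TT_1$, so the usual scaling arguments give constants of this kind. The unweighted $L^2$ inner product and norm on a set $G$ are $(\cdot,\cdot)_G$ and $\|\cdot\|_G$, and $(u,v)_r=\int_\Omega u\cdot v\,r\,drdz$.

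Let $k\neq0$ be an integer. For scalars $u$ and for vectors $u=(u_r,u_\theta,u_z)$, the operators acting on the $k$-th mode are \cite{O:2015,O:mg}
\begin{align*}
\grad^k u&=\Bigl(\partial_ru,\ -\frac kru,\ \partial_zu\Bigr),\\
\bcurl^k u&=\Bigl(-\frac kru_z-\partial_zu_\theta,\ \ \partial_zu_r-\partial_ru_z,\ \ \frac{ku_r+u_\theta}{r}+\partial_ru_\theta\Bigr),\\
\dive^k u&=\partial_ru_r+\frac{u_r-ku_\theta}{r}+\partial_zu_z .
\end{align*}
From now on $D$ denotes $\grad^k$, $\bcurl^k$, or $\dive^k$ according as $j=0$, $1$, or $2$. The bilinear form of interest is
\begin{equation}\label{form}
\Lambda(u,v)=(u,v)_r+\lambda(Du,Dv)_r .
\end{equation}
Its norm is $\|\cdot\|_\Lambda$, and we write $\|\cdot\|_{\Lambda,G}$ when the integrals are restricted to $G$.

We next recall the planar finite element complex \cite{AFW:2006}. On $\TT_l$, let $W_l^0$ be the Lagrange space of degree $p$, let $W_l^1$ be the N\'ed\'elec space of the first kind of degree $p$, and let $W_l^2$ consist of the discontinuous piecewise polynomials of degree $p-1$. The lowest order case is $p=1$. Functions in $W_l^0$ and $W_l^1$ are required to have zero trace on $\Gamma_D$, where for vector fields ``trace'' means tangential trace. Put $W_l^{-1}=W_l^3=\{0\}$. For $\xi\in\mathbb R^2$ define
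\[
\begin{array}{lll}
dx=(\partial_rx,\partial_zx),&\xi\wedge x=x\xi&\text{for }x\in W^0_l,\\
dx=\partial_rx_z-\partial_zx_r,\quad&\xi\wedge x=\xi_rx_z-\xi_zx_r\quad&\text{for }x\in W^1_l,
\end{array}
\]
and let both operations be zero on the other spaces. Then $dW_l^j\subset W_l^{j+1}$, $dd=0$, and $|\xi\wedge x|\le|\xi||x|$.

Let $I_l$ denote the canonical interpolation operators, defined by vertex values and moments. They act triangle by triangle and commute with $d$, and the trace of $I_ly$ on an edge is determined by that of $y$. If $\chi$ is continuous and piecewise linear on $\TT_l$ and $x\in W_l^j$, then $I_l(\chi x)\in W_l^j$ and
\begin{equation}\label{leibniz}
dI_l(\chi x)=I_l(\chi\,dx)+I_l(\nabla\chi\wedge x).
\end{equation}
By scaling,
\begin{equation}\label{Ibound}
\|I_ly\|_K\lesssim\|y\|_K\quad\text{for $K\in\TT_l$ and polynomials $y$ of degree at most $p+1$.}
\end{equation}

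The Fourier finite element spaces are images of pairs of planar spaces. For $(b,a)\in W_l^{j-1}\times W_l^j$ we always write
\[
c=a-db,
\]
and we set
\begin{align*}
\Psi^0(0,a)&=\frac{ra}{k},&
\Psi^1(b,a)&=\Bigl(\frac{rc_r-b}{k},\ b,\ \frac{rc_z}{k}\Bigr),\\
\Psi^2(b,a)&=\Bigl(-b_z,\ \frac{rc-b_z}{k},\ b_r\Bigr),&
\Psi^3(b,0)&=b .
\end{align*}
In every case the components of $\Psi^j(b,a)$ are, up to order and sign, those of
\begin{equation}\label{components}
b\qquad\text{and}\qquad k^{-1}(rc-\be_r\wedge b),\qquad\text{where }\be_r=(1,0).
\end{equation}
In particular $\Psi^j$ is injective. Substitution into the formulas for $D$ gives
\begin{equation}\label{DPsi}
D\Psi^j(b,a)=(-1)^{j+1}\Psi^{j+1}(a,0),\qquad j=0,1,2 .
\end{equation}
We fix $j\in\{0,1,2\}$ and define the nested spaces
\[
V_l=\Psi^j(W_l^{j-1}\times W_l^j).
\]
For $p=1$ and $\Gamma_D=\emptyset$ these are the spaces $A_h$, $\boldsymbol B_h$, and $\boldsymbol C_h$ of \cite{O:2015,O:mg}. The same construction for other planar complexes appears in \cite{SBFS}. On $\Gamma_D$ the function, its tangential components, or its normal component vanishes, for $j=0,1,2$ respectively.

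\begin{lemma}\label{energy}
For $K\in\TT_L$ let $r_K=\max_Kr$ and $s_K=r_K/|k|$. Every $u=\Psi^j(b,a)\in V_L$ satisfies
\[
\|u\|_{\Lambda,K}^2\simeq r_K\bigl(\|b\|_K^2+s_K^2\|c\|_K^2+\lambda\|a\|_K^2+\lambda s_K^2\|da\|_K^2\bigr).
\]
\end{lemma}

\begin{proof}
Since $|k^{-1}\be_r\wedge b|\le|b|$, it follows from (\ref{components}) that $|u|^2$ and $|b|^2+k^{-2}r^2|c|^2$ differ pointwise by a factor of at most three. By (\ref{DPsi}) the same is true of $|Du|^2$ and $|a|^2+k^{-2}r^2|da|^2$. Let $\zeta$ be the barycentric coordinate of a vertex of $K$ at which $r=r_K$. Then $r_K\zeta\le r\le r_K$ on $K$. For $\alpha\in\{1,3\}$ and polynomials $g$ of degree at most $p$, mapping to a reference triangle shows that $\int_K\zeta^\alpha|g|^2\simeq\int_K|g|^2$. Hence $\int_Kr^\alpha|g|^2\simeq r_K^\alpha\|g\|_K^2$, and the lemma follows.
\end{proof}

\section{Multilevel Splittings on a Vertex Patch}\label{patch}

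No weights occur in this section. A \emph{star of level $t$} is a pair $(\omega,\gamma)$ of the following kind. The set $\omega$ is a Lipschitz polygon formed by triangles of $\TT_t$ with a common vertex $\nu$. The set $\gamma\subset\partial\omega$ is a union of closed edges of $\TT_t$ that includes the edge opposite to $\nu$ in each of these triangles. Thus $\omega$ is simply connected, and $\gamma$ is nonempty and connected. For $n\ge t$, let $W_n^j(\omega,\gamma)$ be the planar space on the triangles of $\TT_n$ in $\omega$, with zero trace on $\gamma$. After translation and dilation by $2^t$, there are only finitely many stars, all levels taken together.

Stars arise in two ways. Let $(G,\Sigma)$ be either $(\Omega,\Gamma_D)$ or a star of level at most $t$, and let $\nu\in\NN_t\cap\overline G$. Let $\omega$ be formed by the triangles of $\TT_t$ in $G$ that contain $\nu$. Let $\gamma$ consist of the edges opposite to $\nu$ and of the edges through $\nu$ that lie in $\Sigma$. We call $(\omega,\gamma)$ the \emph{star of $\nu$ in $(G,\Sigma)$}. Extension by zero embeds $W_n^j(\omega,\gamma)$ in $W_n^j(G,\Sigma)$, and $x\mapsto I_n(\zeta_{t,\nu}x)$ maps $W_n^j(G,\Sigma)$ into $W_n^j(\omega,\gamma)$.

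We will use the following form of the multilevel norm equivalence.

\begin{theorem}[\cite{BY,Oswald}]\label{bpx}
Consider a triangulated polygon $G$, a nonempty union $\Sigma$ of its boundary edges, and the uniform refinements of the triangulation, with meshsizes $h_n$. Every continuous piecewise linear $\phi$ on one of these meshes that vanishes on $\Sigma$ can be written as $\phi=\sum_n\phi_n$, the sum running up to that mesh, where $\phi_n$ is continuous and piecewise linear on the $n$-th mesh, vanishes on $\Sigma$, and
\[
\sum_nh_n^{-2}\|\phi_n\|_G^2\le C\|\nabla\phi\|_G^2 .
\]
The constant depends only on the initial triangulation and on $\Sigma$.
\end{theorem}

This estimate is invariant under dilation, so one constant serves for all stars. In the rest of the section, norms and inner products are taken over $\omega$, and
\[
\tnorm{x}_\rho^2=\|x\|^2+\rho^2\|dx\|^2 .
\]

\begin{lemma}\label{unit}
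Let $(\omega,\gamma)$ be a star of level $t\le L$, and let $j\in\{0,1\}$. Every $x\in W_L^j(\omega,\gamma)$ has a representation $x=\sum_{n=t}^L(\psi_n+d\phi_n)$ with $\psi_n\in W_n^j(\omega,\gamma)$, $\phi_n\in W_n^{j-1}(\omega,\gamma)$, and
\[
\sum_{n=t}^Lh_n^{-2}\bigl(h_t^2\|\psi_n\|^2+\|\phi_n\|^2\bigr)\lesssim\tnorm{x}_{h_t}^2 .
\]
\end{lemma}

\begin{proof}
Let $j=0$, and let $x'$ be the piecewise linear interpolant of $x$ on $\TT_L$. Scaling gives $\|dx'\|+h_L^{-1}\|x-x'\|\lesssim\|dx\|$. We split $x'$ by Theorem~\ref{bpx} and add $x-x'$ to the last term. This yields
\begin{equation}\label{scalar}
x=\sum_{n=t}^L\psi_n,\qquad\sum_{n=t}^Lh_n^{-2}\|\psi_n\|^2\lesssim\|dx\|^2 ,
\end{equation}
which proves the lemma for $j=0$.

Let $j=1$. Recall that on a connected polygon $d$ maps the N\'ed\'elec space onto the discontinuous space if some boundary edge carries no boundary condition, and onto its subspace of mean value zero otherwise. Let $Q_n$ be the $L^2$-orthogonal projection onto $W_n^2(\omega,\gamma)$, with $Q_{t-1}=0$, and put $f_n=(Q_n-Q_{n-1})dx$. Then $dx=\sum f_n$ and $\sum\|f_n\|^2=\|dx\|^2$.

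If $\gamma=\partial\omega$, then $dx$ and $f_t$ have mean value zero. So in all cases $f_t=d\psi_t$ for some $\psi_t\in W_t^1(\omega,\gamma)$. For $n>t$, the function $f_n$ has mean value zero on each triangle $K\in\TT_{n-1}$ in $\omega$. Solving on the four children of each $K$, with zero trace on $\partial K$, gives $\psi_n\in W_n^1(\omega,\gamma)$ with $d\psi_n=f_n$. Up to scaling, only finitely many finite dimensional problems occur here. We can therefore arrange that
\[
\|\psi_n\|\lesssim h_n\|f_n\|,\qquad t\le n\le L,
\]
which gives the required bound for the $\psi_n$.

The field $x-\sum\psi_n$ is annihilated by $d$ and has zero trace on $\gamma$. Since $\omega$ is simply connected and $\gamma$ is connected, it equals $d\phi$ for some $\phi\in W_L^0(\omega,\gamma)$. Moreover,
\[
\|d\phi\|\lesssim\|x\|+\sum_{n\ge t}h_n\|f_n\|\lesssim\|x\|+h_t\|dx\| .
\]
The $\phi_n$ are obtained by applying (\ref{scalar}) to $\phi$.
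\end{proof}

The next lemma allows any length scale below the size of the star, and it makes the $\psi_n$ orthogonal to the coarser spaces.

\begin{lemma}\label{param}
Let $(\omega,\gamma)$ be a star of level $l\le L$. Suppose that $j\in\{0,1\}$ and $0\le\rho\le h_l$, or that $j=2$ and $\rho=0$. Every $x\in W_L^j(\omega,\gamma)$ has a representation $x=\sum_{n=l}^L(\psi_n+d\phi_n)$ with $\psi_n\in W_n^j(\omega,\gamma)$ and $\phi_n\in W_n^{j-1}(\omega,\gamma)$, such that $\psi_n$ is $L^2$-orthogonal to $W_{n-1}^j(\omega,\gamma)$ for $n>l$, and
\begin{equation}\label{paramest}
\sum_{n=l}^L\Bigl((1+\rho^2h_n^{-2})\|\psi_n\|^2+h_n^{-2}\|\phi_n\|^2\Bigr)\lesssim\tnorm{x}_\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
We first find a representation $x=\sum_n(\tilde\psi_n+d\phi_n)$ in the same spaces, without orthogonality, for which $\psi=\sum_n\tilde\psi_n$ satisfies
\begin{equation}\label{first}
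\|\psi\|^2+\sum_{n=l}^Lh_n^{-2}\bigl(\rho^2\|\tilde\psi_n\|^2+\|\phi_n\|^2\bigr)\lesssim\tnorm{x}_\rho^2 .
\end{equation}
If $\rho\le h_L$, take $\tilde\psi_L=x$ and let all other terms be zero. Otherwise $j\le1$, and there is a level $t$ with $l\le t\le L$ and $h_t\le\rho<2h_t$. For $\nu\in\NN_t\cap\overline\omega$ put $x_\nu=I_L(\zeta_{t,\nu}x)$. These functions sum to $x$. Since $|\nabla\zeta_{t,\nu}|\lesssim h_t^{-1}$, (\ref{leibniz}) and (\ref{Ibound}) give
\[
\sum_\nu\tnorm{x_\nu}_{h_t}^2\lesssim\tnorm{x}_\rho^2 .
\]
Apply Lemma~\ref{unit} to $x_\nu$ on the star of $\nu$ in $(\omega,\gamma)$, and add the results level by level. Each triangle lies in three of these stars. We thus obtain $\tilde\psi_n$ and $\phi_n$, equal to zero for $n<t$, for which the sum in (\ref{first}) is bounded as claimed. Since $\sum_{n\ge t}h_n^2\le2\rho^2$, the Cauchy--Schwarz inequality gives $\|\psi\|^2\le2\sum_n\rho^2h_n^{-2}\|\tilde\psi_n\|^2$. This proves (\ref{first}).

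Now let $Q_n$ be the $L^2$-orthogonal projection onto $W_n^j(\omega,\gamma)$, with $Q_{l-1}=0$, and set $\psi_n=(Q_n-Q_{n-1})\psi$. These functions sum to $\psi$, have the stated orthogonality, and satisfy $\sum\|\psi_n\|^2=\|\psi\|^2$. The projection $Q_n-Q_{n-1}$ annihilates $\tilde\psi_m$ for $m<n$, so
\[
h_n^{-1}\|\psi_n\|\le\sum_{m\ge n}2^{-(m-n)}h_m^{-1}\|\tilde\psi_m\| .
\]
Young's inequality for convolutions and (\ref{first}) now give (\ref{paramest}).
\end{proof}

Let $\mathcal P_m$ denote the scalar or vector functions on $\omega$ that are polynomials of degree at most $p+3$ on each triangle of $\TT_m$. No continuity or boundary condition is imposed. The following estimates are proved in the Appendix.

\begin{lemma}\label{osc}
Let $(\omega,\gamma)$ be a star of level $l$, let $l\le m\le n$, and let $g\in\mathcal P_m$ have the appropriate number of components. For $j\in\{0,1,2\}$,
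\begin{align}
|(dx,g)|&\lesssim2^{-(n-m)/2}h_n^{-1}\|x\|\,\|g\|\quad\text{for all }x\in W_n^j(\omega,\gamma),\label{osc1}\\
\inf_{x\in W_n^j(\omega,\gamma)}\|g-x\|&\lesssim2^{-(n-m)/2}\|g\| .\label{osc2}
\end{align}
\end{lemma}

\begin{prop}\label{planar}
Let $(\omega,\gamma)$ be a star of level $l\le L$, let $0\le\rho\le h_l$, and let $j\in\{0,1,2\}$. For every $x\in W_L^j(\omega,\gamma)$ there are $x_n\in W_n^j(\omega,\gamma)$ and numbers $\beta_n(x)\ge0$, $l\le n\le L$, with
\[
x=\sum_nx_n,\qquad\sum_n\beta_n(x)^2\lesssim\tnorm{x}_\rho^2,
\]
and with the following properties.
\begin{enumerate}
\item $x_n=\sum_{\nu\in\NN_n}x_{n,\nu}$, where $x_{n,\nu}\in W_n^j(\omega,\gamma)$ vanishes outside $\omega_{n,\nu}$ and $\sum_\nu\tnorm{x_{n,\nu}}_\rho^2\lesssim\beta_n(x)^2$.
\item For $l\le m\le n$ and $g,g'\in\mathcal P_m$,
\[
|(x_n,g)|+\rho|(dx_n,g')|\lesssim2^{-(n-m)/2}\beta_n(x)\bigl(\|g\|+\|g'\|\bigr).
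\]
\end{enumerate}
\end{prop}

\begin{proof}
If $j=2$, then $d=0$ and the statement does not involve $\rho$, so we may take $\rho=0$. Use Lemma~\ref{param}, put $x_n=\psi_n+d\phi_n$, and let $\beta_n(x)^2$ be the $n$-th summand in (\ref{paramest}). For item (1), take
\[
x_{n,\nu}=I_n(\zeta_{n,\nu}\psi_n)+dI_n(\zeta_{n,\nu}\phi_n).
\]
The bound follows from (\ref{Ibound}), the inverse inequality, and $dd=0$.

For item (2), note that $dx_n=d\psi_n$. The terms $(d\phi_n,g)$ and $\rho(d\psi_n,g')$ are bounded by (\ref{osc1}). If $m=n$, then $(\psi_n,g)$ is bounded by the Cauchy--Schwarz inequality. If $m<n$, orthogonality allows us to subtract any element of $W_{n-1}^j(\omega,\gamma)$ from $g$. Then (\ref{osc2}) on level $n-1$ gives $|(\psi_n,g)|\lesssim2^{-(n-m)/2}\|\psi_n\|\,\|g\|$.
\end{proof}

\section{Localization in the Weighted Energy}\label{local}

We now return to the form (\ref{form}). Define the patch spaces
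\[
V_{l,\nu}=\{v\in V_l:\ v=0\text{ outside }\omega_{l,\nu}\},\qquad\nu\in\NN_l,
\]
and put $C_0=\max\{7,\ h_1^{-1}\sup_\Omega r\}$. The first step is a partition of unity by multiples of hat functions whose size is comparable to their distance from the axis.

\begin{lemma}\label{pou}
There is a finite index set $\II=\II_0\cup\II_1$, the union being disjoint, and for each $i\in\II$ there are a level $l_i\le L$, a vertex $\nu_i\in\NN_{l_i}$, and a number $\alpha_i\in(0,1]$, such that $\chi_i=\alpha_i\zeta_{l_i,\nu_i}$ and $\omega_i=\omega_{l_i,\nu_i}$ satisfy the following.
\begin{enumerate}
\item $\sum_i\chi_i=1$, and each triangle of $\TT_L$ lies in at most $15$ of the $\omega_i$.
\item $r\le C_0h_{l_i}$ on $\omega_i$ for every $i\in\II$.
\item If $i\in\II_0$, then $l_i=L$. If $i\in\II_1$, then $r\ge h_{l_i}$ on $\omega_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_0=0$, and for $l\ge1$ let $\eta_l$ be the sum of the $\zeta_{l,\nu}$ with $r(\nu)\ge2h_l$. We expand each term of
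\[
1=(1-\eta_L)+\sum_{l=1}^L(\eta_l-\eta_{l-1})
\]
in hat functions. The first term is the sum of the $\zeta_{L,\nu}$ with $r(\nu)<2h_L$. These are indexed by $\II_0$, and $r\le3h_L$ on their supports.

Next, $\eta_l-\eta_{l-1}=\sum_{\nu\in\NN_l}\alpha_{l,\nu}\zeta_{l,\nu}$ with $\alpha_{l,\nu}=\eta_l(\nu)-\eta_{l-1}(\nu)$. We index the nonzero terms of these sums by $\II_1$. For $l\ge2$, the function $\eta_{l-1}$ equals zero where $r<h_{l-1}=2h_l$, and it equals one where $r\ge3h_{l-1}=6h_l$. Hence $\alpha_{l,\nu}\in[0,1]$, and $\alpha_{l,\nu}\ne0$ implies $2h_l\le r(\nu)<6h_l$. In that case $h_l\le r\le7h_l$ on $\omega_{l,\nu}$. For $l=1$, a nonzero coefficient equals one and implies $h_1\le r\le C_0h_1$ on $\omega_{1,\nu}$.

Finally, a given value of $r$ satisfies $h_l\le r\le7h_l$ for at most three levels. Counting also level one and $\II_0$, at most five families contribute at a given triangle, each with at most three patches.
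\end{proof}

For $u=\Psi^j(b,a)\in V_L$ and $i\in\II$, define
\begin{equation}\label{pieces}
u_i=\Psi^j\bigl(I_L(\chi_ib),\,I_L(\chi_ia)\bigr).
\end{equation}
It matters that the cutoff is applied to $(b,a)$ and not to $(b,c)$. By (\ref{DPsi}), it then commutes with $D$, and this is why the next estimate does not depend on $\lambda$.

\begin{lemma}\label{cutoff}
The function $u_i\in V_L$ vanishes outside $\omega_i$, and
\[
u=\sum_iu_i,\qquad\sum_i\|u_i\|_\Lambda^2\lesssim\|u\|_\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Only the estimate needs proof. Write $u_i=\Psi^j(b_i,a_i)$ and $c_i=a_i-db_i$. By (\ref{leibniz}),
\[
c_i=I_L(\chi_ic)-I_L(\nabla\chi_i\wedge b),\qquad da_i=I_L(\chi_i\,da)+I_L(\nabla\chi_i\wedge a).
\]
Let $K\in\TT_L$ lie in $\omega_i$. Since $|k|\ge1$, Lemma~\ref{pou} gives $s_K|\nabla\chi_i|\le r_K|\nabla\chi_i|\lesssim1$ on $K$. Therefore, by (\ref{Ibound}),
\begin{align*}
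\|b_i\|_K+s_K\|c_i\|_K&\lesssim\|b\|_K+s_K\|c\|_K,\\
\|a_i\|_K+s_K\|da_i\|_K&\lesssim\|a\|_K+s_K\|da\|_K .
\end{align*}
Lemma~\ref{energy} yields $\|u_i\|_{\Lambda,K}\lesssim\|u\|_{\Lambda,K}$. Now sum over $K$ and $i$, using the bounded overlap.
\end{proof}

The second step is to split each $u_i$ over the levels.

\begin{prop}\label{weighted}
For each $i\in\II$ there are $y_{i,n}\in V_n$ and $\beta_{i,n}\ge0$, $l_i\le n\le L$, with
\[
u_i=\sum_ny_{i,n},\qquad\sum_n\beta_{i,n}^2\lesssim\|u_i\|_\Lambda^2,
\]
and with the following properties.
\begin{enumerate}
\item $y_{i,n}=\sum_{\nu\in\NN_n}y_{i,n,\nu}$, where $y_{i,n,\nu}\in V_{n,\nu}$ vanishes outside $\omega_i$ and $\sum_\nu\|y_{i,n,\nu}\|_\Lambda^2\lesssim\beta_{i,n}^2$.
\item For $l_i\le m\le n$ and $v\in V_m$,
\[
|\Lambda(y_{i,n},v)|\lesssim2^{-(n-m)/2}\beta_{i,n}\|v\|_{\Lambda,\omega_i}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
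If $i\in\II_0$, then $u_i\in V_{L,\nu_i}$, and we take $y_{i,L}=u_i$ and $\beta_{i,L}=\|u_i\|_\Lambda$.

Let $i\in\II_1$, write $l=l_i$, and let $(\omega,\gamma)$ be the star of $\nu_i$ in $(\Omega,\Gamma_D)$. Then $\omega=\omega_i$, and $r\simeq h_l$ on $\omega$. Define the constants
\[
s=\frac{h_l}{|k|},\quad\rho=\min(s,\sqrt\lambda),\quad\mu=\max(s,\sqrt\lambda),\quad
\tau=\begin{cases}1&\text{if }s\ge\sqrt\lambda,\\0&\text{if }s<\sqrt\lambda.\end{cases}
\]
Note that $\rho\le h_l$. With any $y=\Psi^j(b,a)$, where $b\in W_L^{j-1}(\omega,\gamma)$ and $a\in W_L^j(\omega,\gamma)$, we associate $q=a-\tau\,db\in W_L^j(\omega,\gamma)$ and the two lists
\[
X(y)=\bigl(b,\ sc,\ \sqrt\lambda\,a,\ \sqrt\lambda\,s\,da\bigr),\qquad
Y(y)=\bigl(b,\ \rho\,db,\ \mu q,\ \mu\rho\,dq\bigr).
\]
Their first entries agree, and so do their last entries. The middle entries are related by
\[
\begin{array}{lll}
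sc=\mu q,&\sqrt\lambda\,a=\dfrac\rho\mu\,(\mu q)+\rho\,db\qquad&\text{if }\tau=1,\\[2ex]
\sqrt\lambda\,a=\mu q,\qquad&sc=\dfrac\rho\mu\,(\mu q)-\rho\,db&\text{if }\tau=0 .
\end{array}
\]
Since $\rho\le\mu$, we have $X(y)=MY(y)$ with a constant matrix $M$ such that $M$ and $M^{-1}$ are bounded by an absolute constant. Lemma~\ref{energy} therefore gives
\begin{equation}\label{decouple}
\|y\|_\Lambda^2\simeq h_l\|X(y)\|_\omega^2\simeq h_l\|Y(y)\|_\omega^2
=h_l\bigl(\tnorm{b}_\rho^2+\mu^2\tnorm{q}_\rho^2\bigr).
\end{equation}

By (\ref{pieces}), $u_i$ is of this form. Apply Proposition~\ref{planar} to its two variables $b$ and $q$; for $j=0$, all terms involving $b$ are zero. Set
\begin{gather*}
y_{i,n}=\Psi^j(b_n,\,q_n+\tau\,db_n),\qquad y_{i,n,\nu}=\Psi^j(b_{n,\nu},\,q_{n,\nu}+\tau\,db_{n,\nu}),\\
\beta_{i,n}^2=h_l\bigl(\beta_n(b)^2+\mu^2\beta_n(q)^2\bigr).
\end{gather*}
All assertions except item (2) follow from (\ref{decouple}).

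For item (2), we use the exact form $\Lambda$. Let $v\in V_m$. By (\ref{components}) and (\ref{DPsi}), the components of $v$ and of $Dv$ can be arranged, with suitable signs, into pairs $(v',v'')$ and $(w',w'')$ such that, for all $y=\Psi^j(b,a)$ as above,
\begin{align*}
y\cdot v&=b\cdot v'+k^{-1}(rc-\be_r\wedge b)\cdot v'',\\
Dy\cdot Dv&=a\cdot w'-k^{-1}(r\,da+\be_r\wedge a)\cdot w'' .
\end{align*}
Let $J$ denote the transpose of the pointwise linear map $x\mapsto\be_r\wedge x$. Then $\Lambda(y,v)=(X(y),g)_\omega$, where
\[
g=\Bigl(r\bigl(v'-k^{-1}Jv''\bigr),\ \ \frac{r^2}{ks}\,v'',\ \ \sqrt\lambda\,r\bigl(w'-k^{-1}Jw''\bigr),\ \ -\frac{\sqrt\lambda\,r^2}{ks}\,w''\Bigr).
\]
The entries of $g$ belong to $\mathcal P_m$. Since $|k|s=h_l\simeq r$ on $\omega$, we have $|g|\lesssim r(|v|+\sqrt\lambda|Dv|)$, and so $\|g\|_\omega\lesssim h_l^{1/2}\|v\|_{\Lambda,\omega}$. The entries of $M^Tg$ also belong to $\mathcal P_m$. Item (2) of Proposition~\ref{planar} now gives
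\begin{align*}
|\Lambda(y_{i,n},v)|=|(Y(y_{i,n}),M^Tg)_\omega|
&\lesssim2^{-(n-m)/2}\bigl(\beta_n(b)+\mu\beta_n(q)\bigr)\|g\|_\omega\\
&\lesssim2^{-(n-m)/2}\beta_{i,n}\|v\|_{\Lambda,\omega}.\qedhere
\end{align*}
\end{proof}

To handle test functions coarser than the patch $\omega_i$, we need to know that their energy cannot concentrate near the axis.

\begin{lemma}\label{strip}
Let $Z_l=\Omega\cap\{r\le C_0h_l\}$. For $m\le l$ and $v\in V_m$,
\[
\|v\|_{\Lambda,Z_l}\lesssim2^{-(l-m)/2}\|v\|_\Lambda .
\]
\end{lemma}

\begin{proof}
On $K\in\TT_m$, the density $r(|v|^2+\lambda|Dv|^2)$ is a nonnegative polynomial of degree at most $2p+3$. Its maximum over $K$ is therefore $\lesssim h_m^{-2}\|v\|_{\Lambda,K}^2$. The area of $K\cap Z_l$ is at most $C_0h_lh_m$. Multiply these bounds and sum over $K$.
\end{proof}

\section{The Multigrid Algorithm}\label{algorithm}

Given a linear functional $f$ on $V_L$, we seek $u\in V_L$ with $\Lambda(u,v)=f(v)$ for all $v\in V_L$. Fix an arbitrary ordering of each $\NN_l$. The \emph{patch correction} of an iterate $u\in V_l$ at $\nu\in\NN_l$ is the function $w_\nu\in V_{l,\nu}$ with
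\[
\Lambda(w_\nu,v)=f(v)-\Lambda(u,v)\quad\text{for all }v\in V_{l,\nu}.
\]

\begin{algorithm}[Smoothing]\label{smooth}
A \emph{multiplicative} step visits the vertices in order and, at each one, adds the patch correction of the current iterate. An \emph{additive} step computes all patch corrections from the same iterate $u$ and returns $u+\vartheta\sum_\nu w_\nu$, where $\vartheta\in(0,2/3)$ is fixed.
\end{algorithm}

\begin{algorithm}[V-cycle]\label{vcycle}
Choose one of the two smoothers. For $u\in V_l$ and a functional $f$ on $V_l$, define $\mathrm{mg}_l(u,f)\in V_l$ as follows. If $l=1$, return the exact solution. If $l>1$, update $u$ by the steps below and return the result.
\begin{enumerate}
\item Perform one smoothing step.
\item Add $\mathrm{mg}_{l-1}(0,f')$, where $f'$ is the restriction of $f-\Lambda(u,\cdot)$ to $V_{l-1}$.
\item Perform one smoothing step with the order of the vertices reversed.
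\end{enumerate}
\end{algorithm}

With the multiplicative smoother and $j=2$, $p=1$, $\lambda=1$, $\Gamma_D=\emptyset$, this is the algorithm of \cite[section 5]{O:mg}. One cycle multiplies the error by a linear operator $E_L$ on $V_L$.

\begin{theorem}\label{main}
Let $\Omega\subset\{r>0\}$ be a bounded connected Lipschitz polygon, let $\Gamma_D$ and the uniformly refined meshes $\TT_l$ be as in section~\ref{prelim}, and let $p\ge1$. There is a number $\delta<1$, depending only on $\TT_1$ and $p$, and on $\vartheta$ if the smoother is additive, such that
\[
0\le\Lambda(E_Lu,u)\le\delta\,\Lambda(u,u)\quad\text{for all }u\in V_L .
\]
The same $\delta$ serves for $D=\grad^k$, $\bcurl^k$, and $\dive^k$, for all integers $k\ne0$, for all $\lambda>0$, and for all $L\ge1$.
\end{theorem}

The operator $E_L$ is self-adjoint with respect to $\Lambda$, by (\ref{factor}) below. Each cycle therefore reduces the energy norm of the error by at least the factor $\delta$. The proof of the theorem occupies the next section.

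\section{Multigrid Analysis}\label{analysis}

In this section $\|\cdot\|$ means $\|\cdot\|_\Lambda$, adjoints are taken with respect to $\Lambda$, and constants may also depend on $\vartheta$. The next lemma is a variant of the theory in \cite{BPWX,Xu}. We include its proof because its second condition is imposed on one particular decomposition, and not on all pairs of functions from different levels.

\begin{lemma}\label{cond}
Suppose that for each $u\in V_L$ there are $y_n\in V_n$ and $B_n\ge0$, $1\le n\le L$, with
\[
u=\sum_ny_n,\qquad\sum_nB_n^2\lesssim\|u\|^2,
\]
that satisfy the following two conditions.
\begin{enumerate}
\item \emph{Stability on each level:} $y_n=\sum_{\nu\in\NN_n}y_{n,\nu}$ with $y_{n,\nu}\in V_{n,\nu}$ and $\sum_\nu\|y_{n,\nu}\|^2\lesssim B_n^2$.
\item \emph{Decay toward coarser levels:} $|\Lambda(y_n,v)|\lesssim2^{-(n-m)/4}B_n\|v\|$ for all $m<n$ and $v\in V_m$.
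\end{enumerate}
Then Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}
Let $P_l$ and $P_{l,\nu}$ be the $\Lambda$-orthogonal projections of $V_L$ onto $V_l$ and $V_{l,\nu}$. Put $S_1=I-P_1$. For $l\ge2$, let $S_l$ be the product of the operators $I-P_{l,\nu}$, applied in the order of $\NN_l$, in the multiplicative case. In the additive case let $S_l=I-\vartheta\sum_\nu P_{l,\nu}$. The algorithm gives $E_1=0$ and
\[
E_l=S_l^*(I-P_{l-1}+E_{l-1}P_{l-1})S_l\quad\text{on }V_l .
\]
Both $S_l$ and $S_l^*$ preserve $V_l$ and act as the identity on its orthogonal complement. Induction therefore shows that $I-P_l+E_lP_l=S_l^*\cdots S_2^*S_1S_2\cdots S_l$ on $V_L$. Since $S_1$ is an orthogonal projection,
\begin{equation}\label{factor}
E_L=GG^*,\qquad G=S_L^*\cdots S_2^*S_1^* .
\end{equation}
As $G$ and $G^*$ have the same norm, it suffices to prove $\|Gu\|^2\le\delta\|u\|^2$.

Define $u^{(0)}=u$ and
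\[
u^{(l)}=S_l^*u^{(l-1)},\quad w_l=u^{(l-1)}-u^{(l)}\in V_l,\quad\varepsilon_l^2=\|u^{(l-1)}\|^2-\|u^{(l)}\|^2 .
\]
We claim that $\varepsilon_l^2\ge0$ and
\begin{equation}\label{claim}
\|w_l\|\lesssim\varepsilon_l,\qquad|\Lambda(y_l,u^{(l-1)})|\lesssim B_l\varepsilon_l .
\end{equation}
Each triangle lies in three vertex patches. The Cauchy--Schwarz inequality on the triangles thus gives, for $v_\nu,v'_\nu\in V_{l,\nu}$,
\begin{equation}\label{three}
\sum_{\nu,\nu'}|\Lambda(v_\nu,v'_{\nu'})|\le3\Bigl(\sum_\nu\|v_\nu\|^2\Bigr)^{1/2}\Bigl(\sum_\nu\|v'_\nu\|^2\Bigr)^{1/2}.
\end{equation}
For $l=1$ we have $w_1=P_1u$, $\varepsilon_1=\|w_1\|$, and $\Lambda(y_1,u)=\Lambda(y_1,w_1)$. Since $\|y_1\|\lesssim B_1$ by (\ref{three}), the claim holds.

Let $l\ge2$, and consider the multiplicative smoother. Order the vertices as $S_l^*$ visits them. Then
\[
w_l=\sum_\nu w_{l,\nu},\qquad w_{l,\nu}=P_{l,\nu}\Bigl(u^{(l-1)}-\sum_{\nu'<\nu}w_{l,\nu'}\Bigr).
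\]
Pythagoras' theorem gives $\varepsilon_l^2=\sum_\nu\|w_{l,\nu}\|^2$. Also $\Lambda(y_{l,\nu},u^{(l-1)})=\sum_{\nu'\le\nu}\Lambda(y_{l,\nu},w_{l,\nu'})$. Both parts of (\ref{claim}) now follow from (\ref{three}) and condition (1).

For the additive smoother, put $\sigma^2=\sum_\nu\|P_{l,\nu}u^{(l-1)}\|^2$. By (\ref{three}), $\|w_l\|^2\le3\vartheta^2\sigma^2$, and hence
\[
\varepsilon_l^2=2\vartheta\sigma^2-\|w_l\|^2\ge\vartheta(2-3\vartheta)\sigma^2 .
\]
Moreover, $|\Lambda(y_l,u^{(l-1)})|=|\sum_\nu\Lambda(y_{l,\nu},P_{l,\nu}u^{(l-1)})|\lesssim B_l\sigma$. This proves (\ref{claim}) in this case as well.

Finally, $u=u^{(n-1)}+\sum_{m<n}w_m$ for each $n$. By (\ref{claim}), condition (2), and Young's inequality for convolutions,
\begin{align*}
\|u\|^2&=\sum_n\Lambda(y_n,u^{(n-1)})+\sum_n\sum_{m<n}\Lambda(y_n,w_m)\\
&\lesssim\sum_n\sum_{m\le n}2^{-(n-m)/4}B_n\varepsilon_m
\lesssim\|u\|\Bigl(\sum_m\varepsilon_m^2\Bigr)^{1/2}.
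\end{align*}
The last sum telescopes to $\|u\|^2-\|Gu\|^2$. Thus $\|u\|^2\le C(\|u\|^2-\|Gu\|^2)$ with a constant $C>1$, and we may take $\delta=1-1/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We verify the hypotheses of Lemma~\ref{cond}. Given $u\in V_L$, form the pieces $u_i$ of (\ref{pieces}) and split them by Proposition~\ref{weighted}. With sums over those $i$ for which $l_i\le n$, put
\[
y_n=\sum_iy_{i,n},\qquad y_{n,\nu}=\sum_iy_{i,n,\nu},\qquad B_n^2=\sum_i\beta_{i,n}^2 .
\]
Then $u=\sum_ny_n$, and Lemma~\ref{cutoff} gives
\[
\sum_nB_n^2\lesssim\sum_i\|u_i\|^2\lesssim\|u\|^2 .
\]
The function $y_{i,n,\nu}$ vanishes outside $\omega_i$, and these sets have bounded overlap. Hence $\|y_{n,\nu}\|^2\lesssim\sum_i\|y_{i,n,\nu}\|^2$. Summing over $\nu$ proves condition (1).

For condition (2), let $m<n$ and $v\in V_m$. The indices with $l_i\le m$ are covered directly by item (2) of Proposition~\ref{weighted}. By the Cauchy--Schwarz inequality and the bounded overlap,
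\[
\sum_{i:\,l_i\le m}|\Lambda(y_{i,n},v)|\lesssim2^{-(n-m)/2}\sum_{i:\,l_i\le m}\beta_{i,n}\|v\|_{\Lambda,\omega_i}\lesssim2^{-(n-m)/2}B_n\|v\| .
\]
Now fix $l$ with $m<l\le n$. For the indices with $l_i=l$, we regard $v$ as an element of $V_l$ and apply the same item with $l$ in place of $m$. The corresponding patches lie in $Z_l$ by Lemma~\ref{pou}. Lemma~\ref{strip} then gives
\[
\sum_{i:\,l_i=l}|\Lambda(y_{i,n},v)|\lesssim2^{-(n-l)/2}B_n\|v\|_{\Lambda,Z_l}\lesssim2^{-(n-m)/2}B_n\|v\| .
\]
Adding these $n-m+1$ estimates, we obtain
\[
|\Lambda(y_n,v)|\lesssim(n-m+1)2^{-(n-m)/2}B_n\|v\|\lesssim2^{-(n-m)/4}B_n\|v\| .
\]
This is condition (2). None of the constants depends on $k$, $\lambda$, or $L$, so the theorem is proved.
\end{proof}

\begin{remark}
The proof also applies to the form $(\kappa u,v)_r+\lambda(\kappa'Du,Dv)_r$, where $\kappa$ and $\kappa'$ are symmetric positive definite and constant on each triangle of $\TT_1$. Indeed, Lemma~\ref{energy} is unchanged, the function $g$ in the proof of Proposition~\ref{weighted} remains in $\mathcal P_m$, and the density in Lemma~\ref{strip} remains piecewise polynomial. The number $\delta$ then depends also on the extreme eigenvalues of $\kappa$ and $\kappa'$.
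\end{remark}

\section{Concluding Remarks}

For all nonzero Fourier modes, the vertex patch V-cycle contracts at a rate that depends only on the coarse mesh, the polynomial degree, and the damping parameter if there is one. This accounts for the level independent rates observed on an L-shaped domain in \cite[section 7]{O:mg}. The modes are orthogonal in the energy of (\ref{3d}). Applying the cycle to each mode with $1\le|k|\le N$ therefore reduces the three-dimensional energy norm of the error in those modes by the factor $\delta$, however large $N$ is.

We have not treated the mode $k=0$. It requires different finite element spaces, and Lemma~\ref{cutoff} relies on $r/|k|\le r$. We also make no claim about locally refined meshes or about the dependence of $\delta$ on $p$.

\section{Appendix: Proof of Lemma~\ref{osc}}

It suffices to argue on one triangle $K\in\TT_m$ contained in $\omega$, and then to sum over $K$. On $K$ the function $g$ is a polynomial of bounded degree, so
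\[
\|g\|_{L^\infty(K)}+h_m\|\nabla g\|_{L^\infty(K)}\lesssim h_m^{-1}\|g\|_K .
\]

We begin with (\ref{osc1}), which is trivial for $j=2$. For $j\le1$, integration by parts on $K$ gives
\[
|(dx,g)_K|\lesssim\|x\|_K\|\nabla g\|_K+\|x\|_{L^2(\partial K)}\|g\|_{L^2(\partial K)},
\]
where boundary values are taken from inside $K$. We have $\|\nabla g\|_K\lesssim h_m^{-1}\|g\|_K$ and $\|g\|_{L^2(\partial K)}\lesssim h_m^{-1/2}\|g\|_K$. Scaling on the triangles of $\TT_n$ gives $\|x\|_{L^2(\partial K)}\lesssim h_n^{-1/2}\|x\|_K$. Since $h_n\le h_m$,
\[
|(dx,g)_K|\lesssim(h_mh_n)^{-1/2}\|x\|_K\|g\|_K=2^{-(n-m)/2}h_n^{-1}\|x\|_K\|g\|_K,
\]
and (\ref{osc1}) follows.

For (\ref{osc2}), define $x$ on $K$ by taking $I_n(g|_K)$ and setting all degrees of freedom on $\partial K$ to zero. These pieces have zero trace on the edges of $\TT_m$, so together they form an element of $W_n^j(\omega,\gamma)$. On each triangle of $\TT_n$, the operator $I_n$ reproduces constants. It is also uniformly bounded in the maximum norm, with or without the discarded degrees of freedom. On the triangles of $\TT_n$ in $K$ that do not meet $\partial K$, it follows that
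\[
|g-x|\lesssim h_n\|\nabla g\|_{L^\infty(K)}\lesssim h_nh_m^{-2}\|g\|_K .
\]
On the remaining triangles $|g-x|\lesssim h_m^{-1}\|g\|_K$, and their total area is $\lesssim h_nh_m$. Therefore
\[
\|g-x\|_K^2\lesssim\Bigl(\frac{h_n^2}{h_m^2}+\frac{h_n}{h_m}\Bigr)\|g\|_K^2\lesssim2^{-(n-m)}\|g\|_K^2,
\]
which proves (\ref{osc2}).\qed

\begin{thebibliography}{99}

\bibitem{AFW:2000} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Multigrid in $H(\mathrm{div})$ and $H(\mathrm{curl})$}, Numer. Math., 85 (2000), pp.~197--217.

\bibitem{AFW:2006} D.~N. Arnold, R.~S. Falk, and R.~Winther, \emph{Finite element exterior calculus, homological techniques, and applications}, Acta Numer., 15 (2006), pp.~1--155.

\bibitem{BH} S.~B\"orm and R.~Hiptmair, \emph{Multigrid computation of axisymmetric electromagnetic fields}, Adv. Comput. Math., 16 (2002), pp.~331--356.

\bibitem{BY} F.~Bornemann and H.~Yserentant, \emph{A basic norm equivalence for the theory of multilevel methods}, Numer. Math., 64 (1993), pp.~455--476.

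\bibitem{BPWX} J.~H. Bramble, J.~E. Pasciak, J.~Wang, and J.~Xu, \emph{Convergence estimates for multigrid algorithms without regularity assumptions}, Math. Comp., 57 (1991), pp.~23--45.

\bibitem{CNOS} L.~Chen, R.~H. Nochetto, E.~Ot\'arola, and A.~J. Salgado, \emph{Multilevel methods for nonuniformly elliptic operators}, arXiv:1403.4278.

\bibitem{CGO} D.~M. Copeland, J.~Gopalakrishnan, and M.~Oh, \emph{Multigrid in a weighted space arising from axisymmetric electromagnetics}, Math. Comp., 79 (2010), pp.~2033--2058.

\bibitem{CMO} T.~Crupi, Y.~Moise, and H.~Odom, \emph{Multigrid for Fourier finite element methods on axisymmetric domains}, Summer@ICERM project report, 2020.

\bibitem{EW} R.~E. Ewing and J.~Wang, \emph{Analysis of multilevel decomposition iterative methods for mixed finite element methods}, RAIRO Mod\'el. Math. Anal. Num\'er., 28 (1994), pp.~377--398.

\bibitem{GP} J.~Gopalakrishnan and J.~E. Pasciak, \emph{The convergence of V-cycle multigrid algorithms for axisymmetric Laplace and Maxwell equations}, Math. Comp., 75 (2006), pp.~1697--1719.

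\bibitem{Hiptmair} R.~Hiptmair, \emph{Multigrid method for $H(\mathrm{div})$ in three dimensions}, Electron. Trans. Numer. Anal., 6 (1997), pp.~133--152.

\bibitem{HZ} R.~Hiptmair and W.~Zheng, \emph{Local multigrid in $H(\mathrm{curl})$}, arXiv:0901.0764.

\bibitem{Li} H.~Li, \emph{Regularity and multigrid analysis for Laplace-type axisymmetric equations}, Math. Comp., 84 (2015), pp.~1113--1144.

\bibitem{O:2015} M.~Oh, \emph{de Rham complexes arising from Fourier finite element methods in axisymmetric domains}, Comput. Math. Appl., 70 (2015), pp.~2063--2073.

\bibitem{O:mg} M.~Oh, \emph{Multigrid in $H(\mathrm{div})$ on axisymmetric domains}, arXiv:1911.09621.

\bibitem{Oswald} P.~Oswald, \emph{Multilevel Finite Element Approximation: Theory and Applications}, Teubner, Stuttgart, 1994.

\bibitem{SBFS} A.~Simona, L.~Bonaventura, C.~de~Falco, and S.~Sch\"ops, \emph{IsoGeometric approximations for electromagnetic problems in axisymmetric domains}, arXiv:1912.08570.

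\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton, 1970.

\bibitem{Xu} J.~Xu, \emph{Iterative methods by space decomposition and subspace correction}, SIAM Rev., 34 (1992), pp.~581--613.

\end{thebibliography}

\end{document}
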